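# On the Worst-Case V_γ Dimension of General Loss Functions in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper computes the leading term of the $V_\gamma$ dimension of a loss $L(y,f(x))$ when $f$ ranges over the ball of radius $A$ of a Reproducing Kernel Hilbert Space (RKHS), without bias, in the worst case over kernels with $K(x,x)\le R^2$. If the functions $L(y,\cdot)$ are absolutely continuous and have uniformly bounded variation, then as $\gamma\to0$ the quantity $\gamma^2V_\gamma$ tends to the square of $\sup_{y}\operatorname{ess\,sup}_{t}\,(RA-|t|)\,|\partial_tL(y,t)|$. This gives exact constants for the $L_p$ and $\epsilon$-insensitive losses. It also gives $V_\gamma\le(1+o(1))B^2/\gamma^2$ for every convex loss with values in $[0,B]$, however steep. For every bounded loss, we also determine the worst-case Rademacher complexity up to a universal factor, in terms of a modulus of continuity and the complexity of constant predictors.

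## 1 Introduction

In this paper we determine how far the dimension-free bounds of Evgeniou and Pontil [7] can be improved in the case without bias. For the $L_p$ loss, with $|y|\le1$ and maximal loss $B$, they obtain $V_\gamma\le5(pB)^2(R^2+1)(A^2+1)/\gamma^2$. They close by suggesting that the parameter $\epsilon$ of the $\epsilon$-insensitive loss might improve the bounds, and that more general losses might be treated.

We first give a construction that bounds $V_\gamma$ from below for any loss. We then prove an upper bound with the same leading term, provided that the constant predictors alone have small dimension. This condition holds when the functions $L(y,\cdot)$ have uniformly bounded variation. If they are also absolutely continuous, then in the worst case over kernels

$$\lim_{\gamma\to0}\gamma^2V_\gamma=\Lambda^2,\qquad \Lambda=\sup_y\ \operatorname*{ess\,sup}_{|t|<RA}\ (RA-|t|)\,|\partial_tL(y,t)|. \tag{1}$$

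The quantity $\Lambda$ is the real analogue of the Bloch seminorm of complex analysis. Formula (1) removes the factor $p^2$ from the bound for $L_p$ and gives the exact effect of $\epsilon$ on the leading term. The same geometry governs the rate of uniform convergence. In particular, convex losses with values in $[0,B]$ have Rademacher complexity $O(B/\sqrt n)$, with no Lipschitz assumption.

Previous work on hyperplanes with margin includes [8, 9]. For general losses, the best bound we know comes from the contraction principle [11, 2] and is $(RA\operatorname{Lip}(L)/\gamma)^2$. It is already sharp for $L_1$, but it can exceed (1) by an arbitrarily large factor. For even integers $p$, the bound $B^2/\gamma^2$ also follows by expanding the loss in a polynomial kernel, as in [16]. The closest geometric results we know are the dimension-free bounds for balls with a margin in [5, 10]. These concern one pair of radii and do not identify the constant. For a fixed smooth kernel on a bounded subset of $\mathbb R^d$, the dimension can be far below the worst case [3].

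Several of our tools are borrowed. The iteration in Section 4 adapts the perceptron argument for covering numbers [17]. Its potential is related to the barrier used for the logarithmic loss in [13]. In the proof of Lemma 5.1 we linearize distances by Schoenberg's embedding [15], as is done in [10], and we use the random partition of [6].

Section 2 fixes the setting. Section 3 contains the lower bound, and Section 4 the upper bound and its consequences. Section 5 treats Rademacher complexity, and Section 6 lists what remains open. The lemmas are proved in the Appendix.

## 2 Background and Motivation

Let $R,A>0$ and $a=RA$. We consider kernels with $K(x,x)\le R^2$ and the hypothesis space $\mathcal H_A=\{f:\|f\|_K\le A\}$, whose functions take values in $[-a,a]$. A loss is any function $L:\mathcal Y\times[-a,a]\to\mathbb R$, where $\mathcal Y$ is any set of labels. The letter $C$ denotes universal constants.

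**Definition 2.1** *Points $(x_1,y_1),\dots,(x_N,y_N)$ are $\gamma$-shattered if there is a level $s$ such that every $\sigma\in\{\pm1\}^N$ has a witness $f\in\mathcal H_A$ with*

$$\sigma_i\big(L(y_i,f(x_i))-s\big)\ge\gamma\quad\text{for all } i.$$

*We write $V_\gamma$ for the supremum of such $N$ over all input spaces and kernels. We write $V^0_\gamma$ for the supremum with the single kernel $K\equiv R^2$, for which $\mathcal H_A$ consists of the constants in $[-a,a]$.*

For bounded losses, finiteness of the dimension at every $\gamma$ characterizes uniform convergence [1]. Allowing a separate level for each point gives the fat-shattering dimension. The statements and proofs of Sections 3 and 4 hold unchanged if both $V$ and $V^0$ are read in that sense.

We measure the regularity of a loss in a hyperbolic metric on $(-a,a)$:

$$d(t,t')=\left|\int_t^{t'}\frac{du}{a-|u|}\right|.$$

**Definition 2.2** *With suprema over $y\in\mathcal Y$ and distinct $t,t'\in(-a,a)$, and with $\sup\emptyset=0$, let*

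$$\kappa_\gamma=\sup\{2/d(t,t'):\ |L(y,t)-L(y,t')|\ge2\gamma\},$$

$$\omega(\delta)=\sup\{|L(y,t)-L(y,t')|:\ d(t,t')\le\delta\},\qquad \Lambda=\sup\frac{|L(y,t)-L(y,t')|}{d(t,t')}.$$

If each $L(y,\cdot)$ is locally absolutely continuous on $(-a,a)$, this $\Lambda$ is the one in (1).

The metric is invariant under rescaling, so in the proofs we take $R=A=1$. We identify inputs with their feature vectors and write $f(x)=\langle w,x\rangle$ with $\|w\|,\|x\|\le1$.

Let $\xi_i$ be independent uniform signs, let $T\subset\mathbb R^n$ be bounded, and let $F=\sup_{t\in T}\sum_i\xi_it_i$. We use two standard facts.

**(F1) Contraction [11, 12].** If $\psi_i$ is $\lambda_i$-Lipschitz on $\{t_i:t\in T\}$, then $E\sup_T\sum_i\xi_i\psi_i(t_i)\le E\sup_T\sum_i\xi_i\lambda_it_i$.

**(F2) Bounded differences [4].** If $|t_i|\le b_i$ on $T$, then $\operatorname{Var}F\le\sum b_i^2$, and $P(F\ge EF+u)\le\exp(-u^2/(2\sum b_i^2))$ for $u\ge0$.

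### 2.1 Why the Lipschitz constant is not enough

Applying (F1) to a shattered set gives $N\gamma\le a\operatorname{Lip}(L)\sqrt N$. This treats the whole norm of $f$ as available for separating points at the place where the loss is steepest.

If that place is $t\ne0$, however, part of the norm must be spent on bringing the predictions near $t$. The next section shows that at least $a-|t|$ of the product $RA$ can be kept for separating. The main work is to show that no arrangement does essentially better, including those where the predictions vary widely from point to point and from witness to witness.

## 3 A simple lower bound on the V_γ dimension

**Theorem 3.1** *Let $t,t'\in(-a,a)$ be distinct and let $N\le4/d(t,t')^2$. There are a kernel and $N$ inputs on which $\mathcal H_A$ realizes every function with values in $\{t,t'\}$. Consequently, for every loss,*

$$V_\gamma\ge\max\{\kappa_\gamma^2-1,\ V_\gamma^0\}.$$

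**Proof.** Put $m=(t+t')/2$ and $\delta=|t-t'|/2$. Since $1/(1-|u|)$ is convex, $d(t,t')\ge2\delta/(1-|m|)$. Hence $N\delta^2\le(1-|m|)^2$. With $e_0,\dots,e_N$ orthonormal, take

$$x_i=\sqrt{|m|}\,e_0+\sqrt{1-|m|}\,e_i,\qquad w=\operatorname{sgn}(m)\sqrt{|m|}\,e_0+\frac{\delta}{\sqrt{1-|m|}}\sum_{i=1}^N\sigma_ie_i .$$

Then $\|x_i\|=1$, $\langle w,x_i\rangle=m+\sigma_i\delta$, and $\|w\|^2=|m|+N\delta^2/(1-|m|)\le1$.

If $|L(y,t)-L(y,t')|\ge2\gamma$, give every point the label $y$ and let $s$ be the mean of these two losses. The points are then $\gamma$-shattered. So $V_\gamma\ge N$ for every integer $N<\kappa_\gamma^2$. The bound $V_\gamma\ge V_\gamma^0$ holds by definition. □

Only the Gram matrix of the inputs matters here. For $m\neq0$, it is also produced by the Gaussian kernel on the vertices of a suitable regular simplex.

## 4 An upper bound with the same leading term

**Theorem 4.1** *Let $L$ be any loss and let $\gamma>0$. Put $\kappa=\max(2,\kappa_\gamma)$ and $\kappa'=\max(2,\kappa_{\gamma/4})$. Then*

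$$V_\gamma\le\max\Big\{\big(\kappa+C\sqrt\kappa\,\log\kappa'\big)^2,\ 10\,V^0_{\gamma/2}\Big\}.$$

**Proof.** We may assume that $\kappa'<\infty$. Note that $\kappa\le\kappa'$. Suppose that $N\ge\max(400,10V^0_{\gamma/2})$ points are shattered; the case $N<400$ is absorbed by $C$. Choose one witness $w$ for each of the $2^N$ labelings. These witnesses are distinct. Write

$$r_i(w)=1-|\langle w,x_i\rangle|,\qquad \eta=\frac1{2\sqrt\kappa}.$$

We will find many witnesses whose predictions are close in the metric $d$, and apply contraction to these only. The interval $(-1,1)$ has infinite length in this metric, so we first fix a scale.

**Lemma 4.1** *There are $\tau\in(0,1]$ and a set $W_0$ of at least $2^N/(CN^3\log\kappa')$ witnesses such that every $c\in\operatorname{conv}W_0$ satisfies $1-\|c\|^2\le2\tau$ and $r_i(c)\ge\tau/2$ for all $i$.*

We also need to know how much a prediction can vary over a cap of the unit ball. Given $c$, let $e=c/\|c\|$, with $e=0$ if $c=0$. For any vector $v$, let $v^\perp=v-\langle v,e\rangle e$.

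**Lemma 4.2** *Let $\|c\|,\|w\|,\|x\|\le1$ and $\langle w-c,c\rangle\ge0$. Put $q=1-\|c\|^2$, $r=1-|\langle c,x\rangle|$, $\alpha=\langle w-c,e\rangle$ and $\beta=\langle x,e\rangle$. Then $\langle w-c,x\rangle=\alpha\beta+\langle w^\perp,x^\perp\rangle$, and:*

*(a) $0\le\alpha\le1-\|c\|$, $\ (1-\|c\|)|\beta|\le r$, $\ \|w^\perp\|\le\sqrt q$, and $\sqrt q\,\|x^\perp\|\le r$;*

*(b) $|\langle w-c,x\rangle|\le q+\sqrt{2qr}$;*

*(c) $\sqrt q\,|\langle w-c,x\rangle|\le2r\sqrt{\|w\|^2-\|c\|^2}$.*

*Localizing the predictions.* Given a nonempty set $W_k\subseteq W_0$, let $c_k$ be the point of least norm in $\operatorname{conv}W_k$, and let $q_k=1-\|c_k\|^2$. Every $w\in\operatorname{conv}W_k$ satisfies $\langle w-c_k,c_k\rangle\ge0$.

Cover $W_k$ by $2N+1$ subsets. The central subset consists of the $w$ with

$$|\langle w-c_k,x_i\rangle|\le\eta\,r_i(c_k)\quad\text{for all }i. \tag{2}$$

The other $2N$ subsets are cut out by the half-spaces $\pm\langle w-c_k,x_i\rangle>\eta\,r_i(c_k)$. Let $W_{k+1}$ be a largest subset, and stop if it is the central one.

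If $q_k\le\eta^2\tau/16$, then Lemma 4.2(b) and $r_i(c_k)\ge\tau/2$ give

$$\frac{|\langle w-c_k,x_i\rangle|}{r_i(c_k)}\le\frac{\eta^2}8+\frac\eta2\le\eta .$$

All the half-space subsets are then empty, and we stop.

If we do not stop, then $c_{k+1}$ lies in the chosen half-space and in $\operatorname{conv}W_k$. Lemma 4.2(c) with $w=c_{k+1}$ gives $\eta\sqrt{q_k}\le2\sqrt{q_k-q_{k+1}}$, that is,

$$q_{k+1}\le(1-\eta^2/4)\,q_k .$$

Since $q_0\le2\tau$, there are at most $2+4\eta^{-2}\log(32/\eta^2)\le C\kappa\log\kappa$ rounds. Each round keeps a fraction at least $1/(2N+1)$ of the witnesses.

Let $c$ be the center used in the last round, and let $r_i=r_i(c)$. On the final subset, $\alpha(w)=\langle w-c,e\rangle$ lies in $[0,1-\|c\|]$. At the cost of a further factor $\lceil1/\eta\rceil$, we keep only witnesses with $|\alpha(w)-\alpha_0|\le\eta(1-\|c\|)$ for some fixed $\alpha_0$. The remaining set $W$ satisfies (2) with center $c$, and

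$$\log\frac{2^N}{|W|}\le C\kappa\log\kappa'\log N. \tag{3}$$

*Counting the localized witnesses.* For $w\in W$, let $\psi_i(\langle w,x_i\rangle)\in\{\pm1\}$ be the class that $w$ gives to point $i$. This is well defined, because the prediction determines the loss.

By (2), we have $1-|u|\ge(1-\eta)r_i$ on the interval spanned by these predictions. Two predictions $t,t'$ of opposite classes therefore satisfy

$$\frac2\kappa\le d(t,t')\le\frac{|t-t'|}{(1-\eta)r_i}.$$

So $\psi_i$ is $\kappa/((1-\eta)r_i)$-Lipschitz.

Let $F=\max_{w\in W}\sum_i\xi_i\psi_i(\langle w,x_i\rangle)$ and $\beta_i=\langle x_i,e\rangle$. We apply (F1) and drop the terms that do not depend on $w$, which have mean zero. Lemma 4.2(a) then gives

$$\begin{aligned}
EF&\le\frac{\kappa}{1-\eta}\,E\max_{w\in W}\sum_i\xi_i\,\frac{(\alpha(w)-\alpha_0)\beta_i+\langle w^\perp,x_i^\perp\rangle}{r_i}\\
&\le\frac{\kappa}{1-\eta}\left[\eta(1-\|c\|)\Big(\sum_i\frac{\beta_i^2}{r_i^2}\Big)^{1/2}+\sqrt{1-\|c\|^2}\,\Big(\sum_i\frac{\|x_i^\perp\|^2}{r_i^2}\Big)^{1/2}\right]\\
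&\le\kappa\,\frac{1+\eta}{1-\eta}\sqrt N\ \le\ (\kappa+2\sqrt\kappa)\sqrt N .
\end{aligned}$$

On the other hand, $F=N$ whenever $\xi$ is the labeling of a witness in $W$. This has probability $|W|/2^N$, so (F2) gives $N-EF\le\sqrt{2N\log(2^N/|W|)}$. Together with (3),

$$\sqrt N\le\kappa+C\sqrt{\kappa\log\kappa'\log N}.$$

In particular $\sqrt N\le C\kappa'N^{1/4}$, so $\log N\le C\log\kappa'$. Substituting this bound proves the theorem. □

By Theorems 3.1 and 4.1, $V_\gamma$ is finite for all $\gamma>0$ if and only if $\kappa_\gamma$ and $V^0_\gamma$ are finite for all $\gamma>0$. The two theorems also give the limit (1).

**Corollary 4.1** *If $V^0_\gamma=o(\gamma^{-2})$ as $\gamma\to0$, then $\gamma^2V_\gamma\to\Lambda^2\in[0,\infty]$. The hypothesis holds if the total variation of $L(y,\cdot)$ is at most some $v<\infty$ for all $y$.*

**Proof.** By definition, $\gamma\kappa_\gamma\le\Lambda$. Conversely, suppose that $h=|L(y,t)-L(y,t')|>0$. Divide the interval between $t$ and $t'$ into $k=\lfloor h/(2\gamma)\rfloor$ pieces of equal $d$-length. On one piece the loss changes by at least $2\gamma$, so $\kappa_\gamma\ge2k/d(t,t')$. Hence $\gamma\kappa_\gamma\to\Lambda$.

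If $\Lambda=\infty$, the claim follows from Theorem 3.1. Otherwise $\log\kappa'=O(\log(1/\gamma))$, and it follows from the two theorems.

For the last statement, suppose that the constants shatter $N$ points, and list their $2^N$ witnesses in increasing order. Consecutive witnesses differ on some point, and each point changes class at most $v/(2\gamma)$ times. Thus $2^N-1\le Nv/(2\gamma)$, which gives $V^0_\gamma=O(\log(2+v/\gamma))$. □

The hypothesis on $V^0$ cannot be dropped. Take $\mathcal Y=\mathbb N$ and points $t_j\uparrow a$ with $d(t_j,t_{j+1})=1$. Let $L(y,t_j)$ be the $y$-th binary digit of $j$. Interpolate linearly in $d$, extend by a constant to the left, and put $L(y,a)=0$. Then $0\le L\le1$ and $\Lambda=1$, but $V^0_\gamma=\infty$ for $\gamma\le1/2$.

We now turn to the losses of [7]. Write $|u|_\epsilon=\max(|u|-\epsilon,0)$.

**Corollary 4.2**

1. *Let $L(y,t)=|y-t|_\epsilon^p$ with $y\in[-1,1]$, $p\ge1$ and $0\le\epsilon<1+a$. Let $B=(1+a-\epsilon)^p$ be its maximum. With the convention $0^0=1$,*

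$$\lim_{\gamma\to0}\gamma\sqrt{V_\gamma}=\begin{cases}p\,a\,(1-\epsilon)^{p-1}&\text{if }(p-1)a\le1-\epsilon,\\[2pt] (1-1/p)^{p-1}B&\text{otherwise.}\end{cases}$$

2. *If every $L(y,\cdot)$ is convex with values in $[0,B]$, then $V_\gamma\le(1+o(1))B^2/\gamma^2$ as $\gamma/B\to0$, uniformly over such losses. The constant $1$ is best possible.*

**Proof.** In part 1, the steepest choice of $y$ is $\pm1$, with sign opposite to that of $t$. So $\Lambda$ is the supremum of $p(a-t)(1+t-\epsilon)^{p-1}$ over $\max(0,\epsilon-1)<t<a$. The supremum is approached at $t=\max\{0,((p-1)a-1+\epsilon)/p\}$, which gives the stated values. Corollary 4.1 applies because the loss is Lipschitz.

In part 2, if $\partial_tL(y,t)>0$, convexity gives $(a-t)\,\partial_tL(y,t)\le L(y,a)-L(y,t)\le B$. Negative slopes are treated symmetrically. Hence $\Lambda\le B$, so $\kappa_\gamma\le B/\gamma$ and $\kappa_{\gamma/4}\le4B/\gamma$. The total variation is at most $2B$, so $V^0_{\gamma/2}=O(\log(2+B/\gamma))$. Now apply Theorem 4.1. The loss $B\max(t,0)/a$ has $\Lambda=B$, so the constant is best possible. □

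For the $\epsilon$-insensitive loss the limit in part 1 is $\min(RA,\,1+RA-\epsilon)$. So $\epsilon$ has no effect on the leading term until it exceeds the bound on the labels.

For $L_p$ with $(p-1)RA>1$, the limit lies between $B/e$ and $B$. The contraction bound on $V_\gamma$ is then too large by a factor of order $p^2$ when $RA$ is fixed. Even for the square loss, it is too large by a factor that tends to $16$ as $RA\to\infty$.

## 5 The rate of uniform convergence

The same two obstructions determine the Rademacher complexity. Let

$$\mathfrak R_n=\sup\ \frac1n\,E\sup_{f\in\mathcal H_A}\sum_{i=1}^n\xi_iL(y_i,f(x_i)),$$

where the outer supremum is over kernels and samples. Let $\mathfrak R_n^0$ be the same quantity for the constant kernel. Under the usual measurability assumptions, the expected supremum of true risk minus empirical risk is at most $2\mathfrak R_n$ [2].

**Theorem 5.1** *For every bounded loss and every $n\ge1$,*

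$$\max\Big\{\tfrac12\,\omega(n^{-1/2}),\ \mathfrak R_n^0\Big\}\le\mathfrak R_n\le C\big(\omega(n^{-1/2})+\mathfrak R_n^0\big).$$

*In particular, if every $L(y,\cdot)$ is convex with values in $[0,B]$, then $\mathfrak R_n\le CB/\sqrt n$.*

**Proof.** The lower bound follows from Theorem 3.1 with $N=n$. The upper bound rests on the following lemma.

**Lemma 5.1** *Let $\phi_1,\dots,\phi_n:[0,\infty)\to[-1,1]$ satisfy $|\phi_i(s)-\phi_i(s')|\le|\log(s/s')|$ for $s,s'>0$. Suppose that $E\sup_{s\ge0}\sum_{i\in J}\xi_i\phi_i(s)\le\sqrt{|J|}$ for every index set $J$. Then for any points $z_i$ of a Hilbert space $H$,*

$$E\sup_{w\in H}\sum_i\xi_i\phi_i(\|w-z_i\|)\le C\sqrt n .$$

Write $\omega=\omega(n^{-1/2})$ and $\Gamma=\sqrt n\,(\omega+\mathfrak R_n^0)$. We first show that for any $m\le n$ labels,

$$E\sup_t\sum_{i\le m}\xi_iL(y_i,t)\le3\sqrt{mn}\ \mathfrak R_n^0. \tag{4}$$

Repeat each label $k=\lfloor n/m\rfloor\ge n/(2m)$ times. A sum of $k$ signs is symmetric and has mean absolute value at least $\sqrt{k/3}$. By Jensen's inequality, the repetition multiplies the left side of (4) by at least $\sqrt{k/3}$. Padding the sample to size $n$ cannot decrease it. This proves (4).

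Taking $m=1$ shows that each $L(y,\cdot)$ has oscillation at most $6\Gamma$. We may therefore assume that $\Gamma>0$.

For $|t|<1$ define

$$L'(y,t)=\inf_{|t'|<1}\big[L(y,t')+\sqrt n\,\omega\,d(t,t')\big],$$

and let $L'=L$ at $t=\pm1$. Subdividing intervals gives $|L(y,t)-L(y,t')|\le\omega\,(1+\sqrt n\,d(t,t'))$. Hence $L-\omega\le L'\le L$. Moreover $L'(y,\cdot)$ is $\sqrt n\,\omega$-Lipschitz for $d$. Replacing $L$ by $L'$ changes the normalized Rademacher average by at most $\omega$.

Now lift the vectors to a unit sphere:

$$\tilde w=\big(w,\sqrt{1-\|w\|^2},0\big),\qquad z_i^\pm=\big(\pm x_i,0,\sqrt{1-\|x_i\|^2}\big),$$

$$\tfrac12\|\tilde w-z_i^\pm\|^2=1\mp\langle w,x_i\rangle . \tag{5}$$

Put $\phi_i^\pm(s)=L'\big(y_i,\pm\max(1-s^2/2,0)\big)-L'(y_i,0)$. Then

$$L'(y_i,\langle w,x_i\rangle)=L'(y_i,0)+\phi_i^+(\|\tilde w-z_i^+\|)+\phi_i^-(\|\tilde w-z_i^-\|).$$

The functions $\phi_i^\pm$ are bounded by $7\Gamma$ and are $2\Gamma$-Lipschitz in $\log s$. By (4), for $|J|=m$,

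$$E\sup_s\sum_{i\in J}\xi_i\phi_i^\pm(s)\le3\sqrt{mn}\,\mathfrak R^0_n+m\omega\le3\Gamma\sqrt m .$$

Lemma 5.1 therefore applies to $\phi_i^+/(7\Gamma)$ and to $\phi_i^-/(7\Gamma)$. This gives $\mathfrak R_n\le\omega+C\Gamma/\sqrt n$, as required.

For a convex loss, $\omega\le\Lambda/\sqrt n\le B/\sqrt n$. Also, each $L(y_i,\cdot)$ is a constant plus a difference of two nondecreasing functions with values in $[0,2B]$. For such functions $g_i$, write $g_i(t)=\int_0^{2B}\mathbf 1\{g_i(t)>u\}\,du$. For fixed $u$, the sets $\{i:g_i(t)>u\}$ are nested as $t$ varies. Doob's maximal inequality then gives $E\sup_t\sum_i\xi_ig_i(t)\le4B\sqrt n$. Hence $\mathfrak R_n^0\le8B/\sqrt n$. □

## 6 Conclusion

For losses of uniformly bounded variation, we found the leading term of the worst-case $V_\gamma$ dimension of an RKHS ball. The slope of the loss at a prediction $t$ enters with weight $RA-|t|$, and inputs with equal pairwise correlations are asymptotically extremal.

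We do not know the true size of the second-order term in Theorem 4.1. We have not treated a bias term, or the part of the bound in [7] that depends on the dimension of the RKHS. It would also be interesting to find the weight that replaces $RA-|t|$ for balls in other norms.

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 44(4):615–631, 1997.

[2] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3:463–482, 2002.

[3] M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. arXiv:1801.03437, 2018.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[5] R. Bourneuf, P. Charbit, and S. Thomassé. A dense neighborhood lemma: applications of partial concept classes to domination and chromatic number. In *FOCS*, 2025.

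[6] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*, 2004.

[7] T. Evgeniou and M. Pontil. On the $V_\gamma$ dimension for regression in reproducing kernel Hilbert spaces. A.I. Memo No. 1656, MIT, 1999.

[8] L. Gurvits. A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces. In *ALT*, 1997.

[9] D. Hush and C. Scovel. On the VC dimension of bounded margin classifiers. *Machine Learning*, 45:33–44, 2001.

[10] G. Ivanov, A. Jung, and M. Naszódi. The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751, 2026.

[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[12] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.

[13] A. Rakhlin and K. Sridharan. Sequential probability assignment with binary alphabets and large classes of experts. arXiv:1501.07340, 2015.

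[14] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.

[15] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44:522–536, 1938.

[16] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 40(6):1623–1646, 2011.

[17] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2:527–550, 2002.

## Appendix

### Proof of Lemma 4.1

We use the lifts (5). Let $Z$ be the family of the $2N$ points $z_i^\pm$, and let $\rho(w)$ be the distance from $\tilde w$ to $Z$. Then $\min_ir_i(w)=\rho(w)^2/2\le1$.

Let $\mathcal D$ consist of $1$ and the nonzero distances between points of $Z$, so that $|\mathcal D|\le2N^2$. Put $T=8\kappa'$. Call a witness *regular* if $\rho(w)\in[\delta/T,\delta T]$ for some $\delta\in\mathcal D$. We show that at least half of the witnesses are regular.

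At most $2N$ witnesses have $\rho=0$. Any other irregular witness has $0<\rho<1/T$. Let $z\in Z$ be nearest to its lift. Every $z'\in Z$ is then either *near*, meaning $\|z'-z\|<\rho/T$, or *far*, meaning $\|z'-z\|>\rho T$. The *type* of the witness is $z$ together with the set of near points. There are at most $4N^2$ types. Fix one of them.

Suppose first that both $z_i^+$ and $z_i^-$ are far. For every witness of this type,

$$\frac{\|\tilde w-z_i^\pm\|}{\|z-z_i^\pm\|}\in[1-1/T,\ 1+1/T].$$

Since $1/(1-|u|)\le1/(1-u)+1/(1+u)$, equation (5) shows that any two such witnesses satisfy

$$d(\langle w,x_i\rangle,\langle w',x_i\rangle)\le4\log\frac{T+1}{T-1}\le\frac{10}T<\frac2{\kappa'} .$$

Their losses at point $i$ differ by less than $\gamma/2$. So the class of point $i$ is determined by the type.

Next let $I^+$ be the set of $i$ for which $z_i^+$ is near. For $i\in I^+$ we have $\rho\le\|\tilde w-z_i^+\|\le(1+1/T)\rho$. With $\theta=1-\rho^2/2$, this gives

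$$d(\langle w,x_i\rangle,\theta)\le2/T<2/\kappa'.$$

Hence the constant predictor $\theta$ produces the same labeling of $I^+$ as $w$ does, with margin $\gamma/2$. The labelings of $I^+$ that occur for this type therefore have VC dimension at most $V^0_{\gamma/2}\le N/10$. By Sauer's lemma [14], their number is at most $\sum_{k\le N/10}\binom Nk\le2^{0.47N}$. The same holds for the indices whose $z_i^-$ is near, using the constant $-\theta$.

So the number of irregular witnesses is at most $2N+4N^2\,2^{0.94N}$. This is at most $2^{N-1}$, because $N\ge400$.

For regular witnesses, $\rho^2/2$ lies in one of at most $2N^2(4\log_2T+2)$ dyadic intervals $(\tau/2,\tau]$ with $\tau\le1$. There are $2N$ choices for the nearest point $z_j^\pm$. Let $W_0$ be a largest set of regular witnesses sharing the interval and the nearest point. It has the required size.

On $W_0$ we have $r_i(w)\ge\tau/2$ for all $i$, and $\pm\langle w,x_j\rangle\ge1-\tau$ with a fixed sign. Both conditions define convex sets, so they hold on $\operatorname{conv}W_0$. The second gives $\|c\|\ge1-\tau$, and hence $1-\|c\|^2\le2\tau$. □

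### Proof of Lemma 4.2

The identity is the orthogonal decomposition along $e$. We have $\alpha\ge0$ and $(\|c\|+\alpha)^2+\|w^\perp\|^2=\|w\|^2$. Therefore

$$\alpha\le\|w\|-\|c\|,\qquad\|w^\perp\|^2\le\|w\|^2-\|c\|^2. \tag{6}$$

Also $r=1-\|c\||\beta|\ge(1-\|c\|)|\beta|$, and

$$q\|x^\perp\|^2\le(1-\|c\|^2)(1-\beta^2)\le(1-\|c\||\beta|)^2=r^2 .$$

This proves (a).

For (b), use $\alpha|\beta|\le q$, $\ \|w^\perp\|\le\sqrt q$, and $\|x^\perp\|^2\le2(1-|\beta|)\le2r$.

For (c), the inequality $\|w\|\le1$ gives $(\|w\|-\|c\|)(1+\|c\|)\le(1-\|c\|)(\|w\|+\|c\|)$. Multiply by $(\|w\|-\|c\|)(1-\|c\|)$ and use (6) to get

$$\alpha\sqrt q\le(1-\|c\|)\sqrt{\|w\|^2-\|c\|^2}.$$

By (a) and (6), each of $\sqrt q\,\alpha|\beta|$ and $\sqrt q\,\|w^\perp\|\|x^\perp\|$ is then at most $r\sqrt{\|w\|^2-\|c\|^2}$. □

### Proof of Lemma 5.1

Only the distances $\|w-z_i\|$ matter, so we may assume that $H$ is finite dimensional. We need two estimates. First, for countably many random variables,

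$$E\sup_jF_j\le\sup_jEF_j+\Big(\sum_j\operatorname{Var}F_j\Big)^{1/2}. \tag{7}$$

Second, let $W\subseteq\{\|w\|\le\rho\}$, and let $\psi_i$ be $\lambda_i$-Lipschitz on $\{\|w-z_i\|:w\in W\}$. Then

$$E\sup_{w\in W}\sum_i\xi_i\psi_i(\|w-z_i\|)\le\rho\Big(\sum_i\lambda_i^2\Big)^{1/2}+2\Big(\rho\sum_i\lambda_i^2\|z_i\|\Big)^{1/2}. \tag{8}$$

Indeed, by [15] there is a map $\Phi$ into a Hilbert space with $\Phi(0)=0$ and $\|\Phi(w)-\Phi(z)\|^2=\|w-z\|$. Thus $\|w-z\|=\|z\|+\|w\|-2\langle\Phi(w),\Phi(z)\rangle$, and (8) follows from (F1) and the Cauchy–Schwarz inequality.

For an index set $I$, let $F_I=\sup_w\sum_{i\in I}\xi_i\phi_i(\|w-z_i\|)$. Let $Q\ge0$ be the maximum of $EF_I/\sqrt{|I|}$ over nonempty $I$. Fix a maximizer $I$ and let $m=|I|$. We must bound $Q$ by a universal constant.

Let $s_0$ be the least radius such that a closed ball around some $z_j$, $j\in I$, contains $z_i$ for at least half of the $i\in I$. Let $S$ be the set of these indices, and move the center of the ball to the origin.

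If $s_0=0$, then $EF_I\le\sqrt m+Q\sqrt{m/2}$, so $Q\le4$. Otherwise we rescale so that $s_0=1$, which preserves the hypotheses on the $\phi_i$. Write $F_I=\max(F^{\rm out},F^{\rm in})$, with suprema over $\|w\|\ge2$ and $\|w\|<2$ respectively.

*The outer supremum.* We have

$$F^{\rm out}\le F_{I\setminus S}+\sup_s\sum_{i\in S}\xi_i\phi_i(s)+\sup_{k\ge2}O_k,$$

where, for integers $k$,

$$O_k=\sup_{k\le\|w\|<k+1}\ \sum_{i\in S}\xi_i\big[\phi_i(\|w-z_i\|)-\phi_i(k)\big].$$

The distances in $O_k$ lie in $[k-1,k+2]$, where $\phi_i$ is $2/k$-Lipschitz. So (8) gives $EO_k\le7\sqrt m$. Each bracket is at most $4/k$ in absolute value, so (F2) gives $\operatorname{Var}O_k\le16m/k^2$. By (7),

$$EF^{\rm out}\le(Q/\sqrt2+12)\sqrt m .$$

*The inner supremum.* Let $h(z)=\lfloor\langle g,z\rangle+U\rfloor$, where $g$ is a standard Gaussian vector and $U$ is independent and uniform on $[0,1]$. Then $P(h(w)=h(z))=\pi(\|w-z\|)$, where $\pi(s)=E(1-s|\zeta|)_+$ and $\zeta$ is standard normal. The function $\pi$ is decreasing and satisfies

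$$\pi(1)<0.7,\qquad1-\pi(s)\le\min(1,s),\qquad|\pi'(s)|\le\min(1,1/s).$$

Split $\phi_i=(1-\pi)\phi_i+\pi\phi_i$.

The first part is continuous at $0$, and its derivative is at most $2\min(1,1/s)$ in absolute value almost everywhere. For $\|w\|<2$ we may therefore use (8) with $\lambda_i=6/\max(1,\|z_i\|)$. This part contributes at most $29\sqrt m$.

For the second part, $h$ partitions $I$ into cells $J$. For every $w$,

$$\sum_{i\in I}\xi_i(\pi\phi_i)(\|w-z_i\|)=E_h\sum_{i\in I:\,h(z_i)=h(w)}\xi_i\phi_i(\|w-z_i\|)\le E_h\max\big(0,\max_JF_J\big).$$

The cells are disjoint, so by (F2) and (7) the mean of the right side is at most $Q\,E_h\max_J\sqrt{|J|}+\sqrt m$. By the minimality of $s_0$, at least half of the ordered pairs in $I$ are at distance at least $1$. Hence

$$E_h\max_J\sqrt{|J|}\le\Big(E_h\sum_J|J|^2\Big)^{1/4}=\Big(\sum_{i,j\in I}\pi(\|z_i-z_j\|)\Big)^{1/4}\le(0.85\,m^2)^{1/4}\le0.97\sqrt m .$$

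Thus $EF^{\rm in}\le(0.97\,Q+30)\sqrt m$.

Both $F^{\rm out}$ and $F^{\rm in}$ have variance at most $m$. Applying (7) once more gives $Q\le0.97\,Q+30+\sqrt2$, so $Q\le1100$. □
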